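# Computing stable optima of the multicriteria center location problem: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MINMAX center location problem with a fixed number of criteria is considered. A trajectory is γ-stable if it stays Pareto optimal when the costs are independently multiplied by factors from [1, γ]. A class of trajectories with a common cost vector is γ-stable if after each such perturbation some member is Pareto optimal. Uniqueness is never assumed. For p centers, metric costs and at most two criteria, we compute in polynomial time a list containing a member of every γ-stable class, γ > 3. The task is NP-hard for γ ≤ 3, and with three or more criteria it is NP-hard for every γ. The algorithm extends to every constraint on the centers for which a certain transversal problem is polynomially solvable. For arbitrary nonnegative costs and γ > α, any α-approximation algorithm that allows compulsory centers and omitted demands yields a (γ/α)-stable, hence exactly optimal, trajectory whenever a γ-stable one exists. For problem classes with a simple closure property the converse holds too, so the stability threshold equals the approximability threshold.

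**Mathematics subject classification:** 90C27, 90C29, 90C31, 90C47, 68Q25.

**Keywords and phrases:** Center location problem, Pareto optimal trajectory, lexicographically optimal trajectory, strong stability, perturbation resilience, polynomial algorithm.

## 1 Introduction

Travel times and delivery costs in location models are known only approximately. An optimal placement is therefore of most use when it survives changes in the data. Postoptimal analysis offers many criteria for this and related kinds of stability (see, e.g., [1–3]). For the multicriteria center location problem, Emelichev, Girlich and Karelkina [1] characterized the Pareto and lexicographic optima that withstand all sufficiently small perturbations.

Such criteria start from an optimum that is already known. But the center location problem is NP-hard, and postoptimal analysis of a hard problem is usually hard too [4]. This leaves a prior question: can the stable optima be found, and how much stability does that take?

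Bilu and Linial [5] posed this question for scalar problems. In clustering it has been studied under the name of perturbation resilience, which requires the optimal partition of the consumers to be *unique* and to stay so (see, e.g., [6–10]). The closest result is due to Balcan, Haghtalab and White [8]. They proved that on an α-resilient instance of the vertex p-center problem every α-approximate solution induces the optimal partition, and that the threshold of tractability is 2 unless NP = RP.

For a MINMAX criterion uniqueness is a severe condition, since the criterion ignores all consumers but the worst served. Accordingly, [1] allows ties and asks only that a trajectory remain optimal. The two notions are incomparable, because resilience lets the centers move. Once ties are allowed, an approximate solution need not be optimal even for a very stable problem (Example 1), and new algorithms are needed.

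The present work answers the question for the model of [1], with perturbations measured by a factor γ and a fixed number of criteria.

- For metric costs and γ > 3, a member of every γ-stable class of optima is found by solving polynomially many transversal problems (Theorem 1). The member that survives may depend on the perturbation.
- For arbitrary nonnegative costs and γ > α, an α-approximation oracle suffices to replace every γ-stable trajectory by an equivalent one whose (γ/α)-stability is certified (Theorem 2). On closed classes of problems, this task is equivalent to α-approximation (Theorem 3).
- For constraints that allow adjoining a point, no constant γ helps with metric costs if the transversal problem is hard (Theorem 4). For p centers and metric costs, neither the threshold 3 nor the factor γ/3 can be improved unless P = NP (Theorem 5).

Several tools come from elsewhere. Maximal families of disjoint balls are due to Hochbaum and Shmoys [11]. For *approximate* solutions, the role of the transversal problem was pointed out in [12], and the contrast between two and three metrics in [13]; we reuse their reductions. Truncated perturbations, padding by remote points, and hardness through unique solutions appear in [8]. Gradual improvement under a relaxed stability assumption was used for cut problems in [14]. To our knowledge, the two exact algorithms below and the resulting thresholds are new.

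## 2 Basic definitions and notations

Let $N_m=\{1,\dots,m\}$ be the set of possible points of location, $N_n$ the set of consumers, and $A=(a_{ijk})\in\mathbb R^{m\times n\times s}$ a nonnegative cost matrix. Elements of $E=N_n\times N_s$ are called *demands*. Let $T$ be a family of nonempty subsets of $N_m$, called *trajectories*. For $X\subseteq N_m$ put

$$g_{jk}(X,A)=\min_{i\in X}a_{ijk},\qquad f_k(X,A)=\max_{j\in N_n}g_{jk}(X,A),\qquad f=(f_1,\dots,f_s),$$

where $\min\emptyset=\infty$. Vectors and matrices are compared entrywise.

The Pareto set $P^s(A)$ consists of those $t\in T$ for which no $u\in T$ has $f(u,A)\le f(t,A)$ and $f(u,A)\ne f(t,A)$. The set $L^s(A)\subseteq P^s(A)$ consists of the trajectories with lexicographically least vector $f(t,A)$. The *class* of $t$ is

$$Q^s(t,A)=\{u\in T: f(u,A)=f(t,A)\}.$$

For $\gamma\ge1$ put $\Omega(A,\gamma)=\{B: A\le B\le\gamma A\}$. A set $W\subseteq T$ is called *γ-stable* if

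$$\forall B\in\Omega(A,\gamma)\quad \big(W\cap P^s(B)\ne\emptyset\big).$$

We apply this definition to single trajectories and to classes. Replacing $P^s$ by $L^s$ gives *lexicographic γ-stability*. A trajectory $t$ is *γ-ideal* if $f(t,B)\le f(u,B)$ for all $u\in T$ and $B\in\Omega(A,\gamma)$.

A common positive factor does not affect optimality. Hence, for positive $A$, a trajectory is stable in the sense of [1] exactly when it is γ-stable for some $\gamma>1$. For $s=1$, stability of the optimal class is the type known as strong stability (cf. [2, 3]).

The matrix $A$ is called *metric* if for all indices

$$a_{ijk}\le a_{ij'k}+a_{i'j'k}+a_{i'jk}.\tag{1}$$

This holds whenever $a_{ijk}$ is the distance from $i$ to $j$ in a metric depending on $k$. The *ball* of a demand is

$$K_{jk}(\rho)=\{i\in N_m:a_{ijk}\le\rho\}.$$

We use two kinds of subroutine.

*The transversal problem.* Given $s$ families, each consisting of pairwise disjoint subsets of $N_m$, find a trajectory meeting all these subsets, or report that there is none.

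*An α-oracle*, $\alpha\ge1$. On a query $(X,D,\rho)$ with $X\subseteq N_m$, $D\subseteq E$ and $\rho\in\mathbb R^s_{\ge0}$, it either refuses or returns $t\in T$ such that

$$X\subseteq t,\qquad g_{jk}(t,A)\le\alpha\rho_k\quad\text{for all }(j,k)\in D.\tag{2}$$

It may refuse only if no trajectory satisfies (2) with 1 in place of α.

In statements about running time, $s$ and the factors α, β, γ are fixed and the data are rational. The family $T$ is given by a description that permits a polynomial membership test. The main example is the *p-center problem*, where $T$ consists of all $p$-subsets of $N_m$ and $p$ is part of the input. With metric costs it is also known as the supplier problem.

Finally, let $r\in\mathbb R^s_{\ge0}$ and $0<\nu<1$. The *ν-scale* of $r$ is the sequence

$$1=\mu_0>\mu_1>\dots>\mu_H=\nu$$

formed by $1$, $\nu$ and all ratios $a_{ijk}/r_k$ with $r_k>0$ that lie between them. Thus $H\le mns+1$.

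## 3 Properties

The first three properties are immediate from the definitions.

**Property 1.** *Each of the following statements implies the next: $t$ is γ-ideal; $t$ is lexicographically γ-stable; $t$ is γ-stable; $Q^s(t,A)$ is γ-stable; $t\in P^s(A)$. Each remains true when γ is decreased.*

**Property 2.** *If $A$ is metric and $K_{jk}(\rho)\cap K_{j'k}(\rho)\neq\emptyset$, then $K_{j'k}(\rho)\subseteq K_{jk}(3\rho)$.*

**Property 3.** *For consecutive terms of a scale, $a_{ijk}<\mu_{h-1}r_k$ implies $a_{ijk}\le\mu_hr_k$.*

**Property 4.** *The transversal problem with the additional condition $X\subseteq t$ is again a transversal problem.*

Indeed, delete the sets that meet $X$, and add the singletons of $X$ to the first family.

**Property 5** (cf. [11–13]). *If $A$ is metric, a query to a 3-oracle can be answered by solving one transversal problem.*

*Proof.* For each $k$ choose a maximal set of consumers $j$ with $(j,k)\in D$ whose balls $K_{jk}(\rho_k)$ are pairwise disjoint. Look for a trajectory that contains $X$ and meets the chosen balls. If there is none, refusal is allowed. If there is one, it satisfies (2) with $\alpha=3$ by maximality and Property 2. □

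## 4 Lemmas

The first lemma transfers requirements met by an approximate solution to an exact one.

**Lemma 1.** *Let $W\subseteq Q^s(t^0,A)$ be γ-stable, $r=f(t^0,A)$ and $0\le\lambda\le\gamma r$. Let sets $S_{jk}\subseteq N_m$ satisfy*

$$K_{jk}(\lambda_k/\gamma)\subseteq S_{jk},\qquad (j,k)\in E.$$

*If some $u\in T$ meets all the sets $S_{jk}\cap K_{jk}(\lambda_k)$, then some member of $W$ meets all the sets $S_{jk}$.*

*Proof.* Fix $\delta>0$ and put

$$c_{ijk}=\begin{cases}\min\{\gamma a_{ijk},\lambda_k\},& i\in S_{jk},\\ \min\{\gamma a_{ijk},\lambda_k+\delta\},& i\notin S_{jk},\end{cases}\qquad b_{ijk}=\max\{a_{ijk},c_{ijk}\}.$$

Then $B\in\Omega(A,\gamma)$, so there is $t\in W\cap P^s(B)$.

For $i\in S_{jk}\cap K_{jk}(\lambda_k)$ we have $b_{ijk}\le\lambda_k$. Hence $f(u,B)\le\lambda$. On the other hand, $b_{ijk}\ge\min\{\gamma a_{ijk},\lambda_k\}$ for all indices, so

$$f_k(t,B)\ge\min\{\gamma r_k,\lambda_k\}=\lambda_k .$$

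Since $t\in P^s(B)$, it follows that $f(t,B)=\lambda$.

If $i\notin S_{jk}$, then $\gamma a_{ijk}>\lambda_k$, and therefore $b_{ijk}>\lambda_k$. Thus $t$ meets every $S_{jk}$. □

**Remark 1.** If $A$ is metric and positive and δ is its least entry, then $B$ is metric. It suffices to check (1) for $(c_{ijk})$. If none of the three terms on the right is truncated, the inequality follows from that for $\gamma A$. Otherwise one term is at least $\lambda_k$ and another is at least δ (note that $\lambda_k\ge\delta$), while the left side is at most $\lambda_k+\delta$. For such $A$, Lemma 1 and hence Theorem 1 need stability under metric perturbations only.

The next two lemmas together give a criterion for γ-stability of a trajectory.

**Lemma 2.** *Let $t^0$ be γ-stable, $u\in T$, $f(u,A)\le\gamma f(t^0,A)$ and $i\in u$. If*

$$\max\{f_k(u,A),a_{ijk}\}<\gamma g_{jk}(t^0,A)$$

*for some demand $(j,k)$, then $i\in t^0$.*

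*Proof.* Put $\lambda_k=\max\{f_k(u,A),a_{ijk}\}$ and $\lambda_l=f_l(u,A)$ for $l\ne k$. Take $S_{jk}=K_{jk}(\lambda_k/\gamma)\cup\{i\}$, and take $N_m$ for every other demand. By Lemma 1, $t^0$ meets $S_{jk}$. It misses $K_{jk}(\lambda_k/\gamma)$, because $\lambda_k/\gamma<g_{jk}(t^0,A)$. □

**Lemma 3.** *Let $\beta>1$, $t\in T$ and $r=f(t,A)$. If $t$ is not β-stable, then there are $u\in T$, $i\in u\setminus t$ and $(j,k)\in E$ such that*

$$f(u,A)\le\beta r,\qquad \max\{r_k,f_k(u,A),a_{ijk}\}<\beta g_{jk}(t,A).$$

*Proof.* There are $B\in\Omega(A,\beta)$, $u\in T$ and $k$ with $f(u,B)\le f(t,B)$ and $f_k(u,B)<f_k(t,B)$. In particular, $f(u,A)\le\beta r$ and $r_k>0$.

We choose $j$ so that $g_{jk}(t,B)=f_k(t,B)$ and $r_k<\beta g_{jk}(t,A)$. If $f_k(t,B)>r_k$, any $j$ with the first property has the second. If $f_k(t,B)=r_k$, any $j$ with $g_{jk}(t,A)=r_k$ has both.

Take $i\in u$ with $b_{ijk}\le f_k(u,B)$. Since $f_k(u,B)<g_{jk}(t,B)$, we have $i\notin t$. Moreover,

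$$\max\{f_k(u,A),a_{ijk}\}\le f_k(u,B)<g_{jk}(t,B)\le\beta g_{jk}(t,A).\qquad\square$$

For the converse results we adjoin a remote point 0 and a consumer 0. A family $T^+$ of nonempty subsets of $\{0\}\cup N_m$ is an *extension* of $T$ if, for nonempty $t\subseteq N_m$,

$$t\cup\{0\}\in T^+\iff t\in T.$$

For instance, the $(p+1)$-subsets extend the $p$-subsets.

Given a nonempty $D\subseteq E$, a vector $\rho\ge0$ and $\gamma\ge1$, take $M$ larger than all entries of $A$ and all numbers $\gamma^2\rho_k$. Call $(j,k)\in(\{0\}\cup N_n)\times N_s$ *remote* if it is not in $D$. Define $A^+$, for $i\in N_m$, by

$$\begin{aligned}a^+_{ijk}&=a_{ijk},& a^+_{0jk}&=M&&\text{if }(j,k)\in D,\\ a^+_{ijk}&=M,& a^+_{0jk}&=\gamma\rho_k&&\text{if }(j,k)\text{ is remote}.\end{aligned}$$

**Lemma 4.** *If $A$ is metric, so is $A^+$. For any $A$, suppose that $t^*\in T$ satisfies $g_{jk}(t^*,A)\le\rho_k$ on $D$. Then in the problem $(T^+,A^+)$:*

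*(i) the trajectory $t^*\cup\{0\}$ is γ-ideal;*

*(ii) if $1\le\beta\le\gamma$ and $u$ is β-stable, then $t=u\setminus\{0\}$ belongs to $T$ and $g_{jk}(t,A)\le(\gamma/\beta)\rho_k$ on $D$.*

*Proof.* For fixed $k$, the entries smaller than $M$ form two blocks with disjoint rows and columns: a submatrix of $A$ and a constant row. If a term on the right of (1) equals $M$, then (1) holds. Otherwise all four entries lie in one block. This proves the first claim.

(i) For $B\in\Omega(A^+,\gamma)$ let $z_k$ be the largest $b_{0jk}$ over remote demands of criterion $k$. Then $\gamma\rho_k\le z_k<M$. The demand attaining $z_k$ costs at least $z_k$ in every trajectory. In $t^*\cup\{0\}$, the remote demands of criterion $k$ cost at most $z_k$, and the others at most $\gamma\rho_k$. So this trajectory minimizes every criterion.

(ii) Obtain $B$ by multiplying by β all entries of $A^+$ except the entries $a^+_{0jk}$ of remote demands. Now $z=\gamma\rho$. Since $u\in P^s(B)$, part (i) gives $f(u,B)=\gamma\rho$. As $M>\gamma\rho_k$, consumer 0 forces $0\in u$. Each $(j,k)\in D$ forces a point $i\in u\setminus\{0\}$ with $\beta a_{ijk}\le\gamma\rho_k$. In particular $t$ is nonempty, so $t\in T$. □

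## 5 Theorems

Each coordinate of a vector $f(t,A)$ is an entry of the corresponding layer of $A$. Thus there are at most $(mn)^s$ *candidate vectors* $r$. Both algorithms below are run for each of them, and the outputs are collected in a list.

**Theorem 1.** *Let $A$ be metric and $s$ be fixed. In polynomial time, with $O(mn^2s^2(mn)^s)$ calls to a solver of the transversal problem, one can compute a list of trajectories that contains a member of every class that is γ-stable for some $\gamma>3$.*

*Proof.* Fix a candidate $r$ and its $\frac13$-scale $\mu_0>\dots>\mu_H$. The algorithm keeps a set $X$ of compulsory points and a set $S_{jk}$ for every demand. Each demand is *free*, *active* or *closed*. A trajectory is *consistent* if it contains $X$ and meets $S_{jk}$ for every active demand.

**Start (phase 0).** Put $X=\emptyset$. For each $k$ choose a maximal set of consumers whose balls $K_{jk}(r_k)$ are pairwise disjoint. These demands are active, with $S_{jk}=K_{jk}(r_k)$. The others are free, with $S_{jk}=N_m$.

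**Phase $h=1,\dots,H$.** First treat, one at a time, the demands that were active when the phase began. Then, as long as there is a free demand $(j,k)$ whose ball $K_{jk}(\mu_hr_k)$ is disjoint from $S_{j'k}$ for all active $(j',k)$, treat it.

To *treat* $(j,k)$, put $K=K_{jk}(\mu_hr_k)$ and proceed as follows.

(a) If some consistent trajectory meets $K$, make the demand active with $S_{jk}:=K$.

(b) Otherwise look for $i\in S_{jk}\cap K_{jk}(r_k)$ that belongs to a consistent trajectory. If there is none, abandon $r$. If there is one, add it to $X$, close the demand, and put $S_{jk}:=K\cup\{i\}$.

**End.** Output a consistent trajectory, if there is one.

The sets of the active demands of one criterion are always pairwise disjoint. In (a), the set $K$ either replaces a larger set of this family or is disjoint from all its sets. By Property 4, every test is therefore a transversal problem. A demand is treated at most once per phase and reaches (b) at most once in total. So there are at most $ns(H+m)+1$ calls for each $r$.

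Now let $Q=Q^s(t^0,A)$ be γ-stable with $\gamma>3$, and let $r=f(t^0,A)$. Denote the current set of consistent trajectories by $C$.

*Claim 1. The set $C$ is nonempty and never grows. It consists exactly of the trajectories that meet all the sets $S_{jk}$, $(j,k)\in E$.*

At the start the two descriptions agree, and $t^0\in C$. Each treatment replaces $S_{jk}$ by a subset. In case (a), both descriptions acquire the condition that the trajectory meet $K$.

In case (b), the trajectories meeting all the new sets are the members of $C$ that meet $K\cup\{i\}$. No member of $C$ meets $K$, so they form the set $\{t\in C:i\in t\}$. This is also the new set of consistent trajectories, because $i$ lies in the old set $S_{jk}$. In both cases the test guarantees that the new set is nonempty.

*Claim 2. After phase $h$, every $t\in C$ satisfies $f(t,A)\le3\mu_hr$.*

A closed demand is served by $X$ at cost at most $r_k\le3\mu_hr_k$. An active demand costs at most $\mu_hr_k$. For a free demand, the ball of radius $\mu_hr_k$ meets the ball of the same radius of an active demand of the same criterion. Property 2 bounds its cost by $3\mu_hr_k$.

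*Claim 3. Throughout phase $h\ge1$ we have $C\cap Q\ne\emptyset$.*

Put $\lambda=3\mu_{h-1}r$, so that $r\le\lambda\le\gamma r$. If $r_k>0$, then $\lambda_k/\gamma<\mu_{h-1}r_k$, and Property 3 gives

$$K_{jk}(\lambda_k/\gamma)\subseteq K_{jk}(\mu_hr_k)\subseteq S_{jk}.$$

If $r_k=0$, the two balls coincide and the same inclusions hold.

Take any $u\in C$. It meets every set $S_{jk}\cap K_{jk}(\lambda_k)$. For free demands this follows from Claim 2 for phase $h-1$. For the others it follows from Claim 1 and $S_{jk}\subseteq K_{jk}(r_k)$. By Lemma 1, some member of $Q$ meets all the sets $S_{jk}$. By Claim 1 it belongs to $C$.

A member of $C\cap Q$ meets $S_{jk}\cap K_{jk}(r_k)$ for every demand. Hence step (b) never abandons $r$. Since $\mu_H=\frac13$, the output $t$ satisfies $f(t,A)\le r$ by Claim 2. As $t^0\in P^s(A)$, we obtain $t\in Q$. □

If a single trajectory is stable, inequality (1) can be dropped, and the output itself can be made stable.

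**Theorem 2.** *Let $A$ be any nonnegative matrix, $s$ be fixed, $1\le\alpha<\gamma$ and $\beta=\gamma/\alpha$. In polynomial time, with $O(m^2ns(mn)^s)$ calls to an α-oracle, one can compute a list $\Lambda\subseteq T$ with distinct cost vectors such that*

*(i) every member of Λ is β-stable, and in particular Pareto optimal;*

*(ii) for every γ-stable trajectory $t^0$ there is $t\in\Lambda$ with $f(t,B)=f(t^0,B)$ for all $B\in\Omega(A,\beta)$.*

*Proof.* Fix a candidate $r$ and its $\frac1\gamma$-scale $\mu_0>\dots>\mu_H$. Start with $X=\emptyset$ and $D=E$.

**Phase $h=1,\dots,H$.** Compute the set $U$ of points $i$ for which the query $(X\cup\{i\},D,\mu_{h-1}r)$ returns a trajectory. For each $(j,k)\in D$ with $g_{jk}(U,A)>\mu_hr_k$, delete $(j,k)$ from $D$ and add to $X$ all $i\in U$ with $a_{ijk}<\gamma\mu_{h-1}r_k$.

**End.** Make the query $(X,D,r/\gamma)$. Abandon $r$ unless it returns a trajectory $t$ with $f(t,A)=r$.

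**Check.** For every $(j,k)\in E$ and $i\notin t$ with $\max\{r_k,a_{ijk}\}<\beta g_{jk}(t,A)$, make the query $(\{i\},E,\rho)$. Here $\rho_k$ is the largest entry of layer $k$ that is smaller than $\beta g_{jk}(t,A)$, and $\rho_l=\beta r_l$ for $l\ne k$. Put $t$ in Λ if all these queries are refused.

There are at most $mH+1+mns$ queries for each $r$. If $t$ is not β-stable, the trajectory $u$ of Lemma 3 shows that one of the checking queries cannot be refused. This proves (i).

To prove (ii), let $t^0$ be γ-stable, $r=f(t^0,A)$ and $g^0_{jk}=g_{jk}(t^0,A)$. We show by induction that after phase $h$

$$X\subseteq t^0,\qquad D=\{(j,k):g^0_{jk}\le\mu_hr_k\},\tag{3}$$

$$\{i\in t^0:a_{ijk}<\gamma g^0_{jk}\}\subseteq X\quad\text{for all }(j,k)\notin D.\tag{4}$$

This is clear for $h=0$. Outside $D$ we have $g^0_{jk}>0$, so (3) and (4) imply $g_{jk}(X,A)=g^0_{jk}\le r_k$ there.

Consider phase $h$ and put $\mu=\mu_{h-1}$. By (3), $t^0\subseteq U$. Hence no demand with $g^0_{jk}\le\mu_hr_k$ is deleted.

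Let $(j,k)\in D$ have $g^0_{jk}>\mu_hr_k$. Then $r_k>0$, and $g^0_{jk}=\mu r_k$ by Property 3. Take $i\in U$ with $a_{ijk}<\gamma\mu r_k$, and let $u$ be the trajectory returned for $i$. We have

$$f(u,A)\le\max\{1,\alpha\mu\}\,r,\qquad \max\{1,\alpha\mu\}<\gamma\mu\le\gamma .$$

Lemma 2 gives $i\in t^0$. Thus $U$ and $t^0$ contain the same points of cost less than $\gamma g^0_{jk}$ for this demand. In particular $g_{jk}(U,A)=g^0_{jk}$. So the demand is deleted, and exactly these points are added to $X$. The induction is complete.

By (3) for $h=H$, the query $(X,D,r/\gamma)$ returns a trajectory $t\supseteq X$ with

$$g_{jk}(t,A)\le r_k/\beta\quad\text{for all }(j,k)\in D.\tag{5}$$

Let $B\in\Omega(A,\beta)$. For $(j,k)\in D$, inequality (5) gives $g_{jk}(t,B)\le r_k\le f_k(t^0,B)$. For $(j,k)\notin D$, every $i\in t^0\setminus X$ has $b_{ijk}\ge\gamma g^0_{jk}\ge g_{jk}(X,B)$ by (4). Therefore

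$$g_{jk}(t,B)\le g_{jk}(X,B)=g_{jk}(t^0,B).$$

So $f(t,B)\le f(t^0,B)$, and equality holds because $t^0\in P^s(B)$. In particular $f(t,A)=r$.

It remains to see that $t$ passes the check. Suppose that the checking query for $(j,k)$ and $i\notin t$ returns $u$. By (5), $(j,k)\notin D$, so $g_{jk}(t,A)\le g^0_{jk}$. Consequently

$$f(u,A)\le\gamma r,\qquad \max\{f_k(u,A),a_{ijk}\}<\gamma g^0_{jk}.$$

Lemma 2 gives $i\in t^0$, and (4) gives $i\in X\subseteq t$. This is a contradiction. □

We turn to the converse. Call a class of problems $(T,A)$ *closed* if the construction of Lemma 4 can be carried out within it. That is, for any $X$, $D\ne\emptyset$, ρ and γ, one can build in polynomial time an extension $T^+$ of $\{t\in T:X\subseteq t\}$ such that $(T^+,A^+)$ is in the class. Metric $p$-center problems with prescribed compulsory points form one such class.

**Theorem 3.** *For a closed class of problems with fixed $s$ and for $\gamma>\beta>1$, the following are equivalent:*

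*(i) there is a polynomial $(\gamma/\beta)$-oracle;*

*(ii) a β-stable trajectory can be found in polynomial time whenever a γ-stable trajectory exists.*

*Moreover, let $\alpha^*$ be the infimum of those α for which there is a polynomial α-oracle. Let $\gamma^*$ be the infimum of those γ for which a Pareto optimal trajectory can be found in polynomial time whenever a γ-stable trajectory exists. Then $\gamma^*=\alpha^*$, where $\inf\emptyset=\infty$.*

*Proof.* Theorem 2 shows that (i) implies (ii) and that $\gamma^*\le\alpha^*$.

Assume (ii), now allowing $\gamma\ge\beta\ge1$, and consider a query $(X,D,\rho)$. If $D$ is empty, replace it by $E$ and each $\rho_k$ by the largest entry of $A$. Run the algorithm on $(T^+,A^+)$ for its polynomial time bound, and delete the point 0 from the answer. Return the result if it belongs to $T$ and satisfies (2) with $\alpha=\gamma/\beta$. Otherwise refuse.

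By Lemma 4 this is a $(\gamma/\beta)$-oracle, which proves (i). The case $\beta=1$ gives $\alpha^*\le\gamma^*$. □

The next theorem shows that the subroutine of Theorem 1 cannot be avoided.

**Theorem 4.** *Fix $s$. Let $\mathcal T$ be a class of families in which every family has an extension constructible in polynomial time. For problems with $T\in\mathcal T$ and metric costs, the following are equivalent:*

*(i) the transversal problem is polynomially solvable;*

*(ii) for every $\gamma>3$, a list of trajectories meeting all γ-stable classes can be computed in polynomial time;*

*(iii) for some γ, a Pareto optimal trajectory can be found in polynomial time whenever a γ-ideal trajectory exists.*

*Proof.* Theorem 1 shows that (i) implies (ii). To pass from (ii) to (iii), take a lexicographically least member of the list.

Assume (iii), and consider a transversal problem. If one of its sets is empty, there is no solution. An empty family may be replaced by $\{N_m\}$. List the sets of the $k$-th family as $F_{1k},\dots,F_{nk}$, with repetitions if necessary. Put $a_{ijk}=1$ for $i\in F_{jk}$, and $a_{ijk}=\gamma+1$ otherwise.

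This matrix is metric. Indeed, if all three terms on the right of (1) equal 1, then $F_{jk}$ and $F_{j'k}$ intersect. Hence they coincide, and the left side is 1.

A trajectory is a transversal exactly when all its criteria equal 1, and exactly when they are all at most γ. Apply Lemma 4 with $D=E$, $\rho=(1,\dots,1)$ and $\beta=1$. The algorithm of (iii) then produces a transversal whenever there is one. □

**Theorem 5.** *Consider the metric $p$-center problem with any fixed $s\ge1$.*

*(i) If $1\le\beta\le\gamma<3\beta$, it is NP-hard to find a β-stable trajectory, even when a γ-ideal trajectory exists.*

*(ii) It is NP-hard to find a Pareto optimal trajectory, even when $P^s(A)$ is a single 3-stable class.*

*(iii) Unless NP = RP, no polynomial algorithm finds a Pareto optimal trajectory whenever a 3-ideal trajectory exists.*

*Proof.* Take a CNF formula in $p$ variables. The points are its $2p$ literals. The consumers are its clauses and the $p$ pairs $\{x,\bar x\}$. For every $k$, put $a_{ijk}=1$ if literal $i$ belongs to $j$, and $a_{ijk}=3$ otherwise. This matrix is metric. A $p$-subset has cost vector $(1,\dots,1)$ if it is a satisfying assignment, and $(3,\dots,3)$ otherwise. Suppose that the formula is satisfiable.

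(i) Apply Lemma 4 with $D=E$, $\rho=(1,\dots,1)$ and the family of $(p+1)$-subsets. A β-stable trajectory yields a $p$-subset whose criteria are at most $\gamma/\beta<3$. This is a satisfying assignment.

(ii) For $B\in\Omega(A,3)$, all criteria of a satisfying assignment are at most 3, and all criteria of any other trajectory are at least 3. So a satisfying assignment that is not dominated by another satisfying assignment belongs to $P^s(B)$. Thus $P^s(A)$, the set of satisfying assignments, is a 3-stable class.

(iii) By the same inequalities, a unique satisfying assignment is 3-ideal. A polynomial algorithm that finds the assignment of every uniquely satisfiable formula implies NP = RP [15]. □

## 6 Corollaries

**Corollary 1.** *Assume P ≠ NP. For the metric $p$-center problem with fixed $s$ and γ, a list of trajectories meeting all γ-stable classes can be computed in polynomial time if and only if $s\le2$ and $\gamma>3$.*

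*Proof.* For $s\le2$, regard the sets of a transversal problem as vertices. Each point that lies in one or two of them is a loop or an edge. A transversal of size $p$ exists exactly when there is an edge cover of size at most $p$, and this is a polynomial problem [16].

For $s\ge3$, the transversal problem contains three-dimensional matching, with the triples as points, as in [13]. It remains to apply Theorems 4 and 5(ii). □

**Corollary 2.** *Let the costs be metric and $\gamma>3$. Suppose that either*

- *$s\le2$ and $T$ consists of the $p$-subsets, or of the nonempty sets whose total opening cost is within a budget (opening costs being nonnegative); or*
- *$s=1$ and $T$ consists of the bases of a matroid with a polynomial independence test.*

*Then one can find in polynomial time:*

*(i) the whole set $f(P^s(A),A)$, if all Pareto optimal classes are γ-stable;*

*(ii) a lexicographic optimum, if the class $L^s(A)$ is γ-stable;*

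*(iii) a $(\gamma/3)$-stable trajectory, if a γ-stable one exists, and likewise for lexicographic stability.*

*Proof.* The transversal problem is a minimum-weight edge cover problem in the first case and a matroid intersection problem in the second. Both are polynomial [16]. For (i) and (ii), take the nondominated members and a lexicographically least member of the list from Theorem 1. For (iii), use Theorem 2 and Property 5. In the lexicographic case take the lexicographically least member of Λ. □

By Theorem 5(i), the factor $\gamma/3$ cannot be increased for $p$-subsets unless P = NP.

Theorem 2 also applies to the additive perturbations of [1]. Let $\|\cdot\|$ denote the largest absolute value of an entry.

**Corollary 3.** *Let $s$ be fixed and $A$ be arbitrary. Suppose that an oracle accepts all $\rho\in\mathbb R^s$ and has additive error $\delta\ge0$, that is, $\rho_k+\delta$ replaces $\alpha\rho_k$ in (2). Let $\varepsilon>\delta/2$, and suppose that some trajectory lies in $P^s(A+A')$ for all $\|A'\|\le\varepsilon$. Then polynomially many calls suffice to find a trajectory that lies in $P^s(A+A')$ for all $\|A'\|\le\varepsilon-\delta/2$.*

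*Proof.* Apply Theorem 2 to the matrix $(e^{a_{ijk}})$ with $\gamma=e^{2\varepsilon}$ and $\alpha=e^{\delta}$. The algorithm uses only products, quotients and comparisons, so it can be run on the exponents. □

**Corollary 4.** *For the scalar $p$-center problem with rational points in a Euclidean space of any dimension and for $\gamma>1+\sqrt3$, an optimum can be found in polynomial time whenever a γ-stable trajectory exists.*

*Proof.* The Euclidean supplier problem has a polynomial $(1+\sqrt3)$-approximation algorithm [17]. To answer a query $(X,D,\rho)$, discard the consumers that are outside $D$ or within ρ of $X$. Use that algorithm to choose $p-|X|$ further points, and refuse if this does not give a trajectory satisfying (2). Then apply Theorem 2 to the squared distances, which are rational. □

Our lower bounds use separate sets of points and consumers, as the model of [1] allows. They do not determine the threshold in the special case where these two sets coincide.

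## 7 Examples

We begin with a very stable problem on which the usual approximation algorithm is not exact.

**Example 1.** Let $s=1$ and $p=3$. On a line, place points at $-20,-1,6,13,1000$ and consumers at $0,12,1010$. The trajectory $t^0=\{-1,13,1000\}$ has cost 10. It is 10-ideal: after any perturbation the first two consumers cost at most 10, while the third costs at least 10 and is served by its nearest point.

The trajectory $\{-20,6,1000\}$ is also optimal and partitions the consumers differently. So the problem is not perturbation resilient for any factor.

The method of [11] may choose the disjoint balls $\{-1,6\}$ and $\{1000\}$ and return $\{-20,-1,1000\}$, of cost 13. The algorithm of Theorem 1 continues from these balls along the scale $1,\frac35,\frac13$. In phase 1 it closes consumer 1010. In phase 2 it shrinks the first ball to $\{-1\}$ and activates consumer 12 with the ball $\{13\}$. The output is $t^0$.

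In the next problem a class is stable although none of its members is.

**Example 2.** Let $s=2$ and $\gamma>3$. Take a bipartite graph with $p$ vertices on each side and at least two perfect matchings. The points are its edges, and $T$ consists of their $p$-subsets. If edge $i$ is incident with the $j$-th vertex of side $k$, put $a_{ijk}=2$ when $i$ lies in some perfect matching and $a_{ijk}=1$ when it does not. All other entries equal $M>2\gamma$. This matrix is metric.

The perfect matchings form the class with cost vector $(2,2)$. Every other trajectory has a criterion equal to $M$, so this class is γ-stable. No perfect matching $t$ is β-stable for any $\beta>1$. To see this, take another perfect matching $u$ and multiply the costs of an edge of $t\setminus u$ by β. Note also that edges of cost 1 are the nearest points for their demands, yet they belong to no member of the class.

Finally, the guarantee of Theorem 2(i) cannot be added to Theorem 1.

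**Example 3.** Take the problem from the proof of Theorem 5. If the formula is unsatisfiable, all trajectories form one class of cost $(3,\dots,3)$, which is γ-stable for every γ. If it is satisfiable, no trajectory of this cost is Pareto optimal. A list that meets every γ-stable class and contains only Pareto optimal trajectories would therefore decide satisfiability. Unless P = NP, such a list cannot be computed in polynomial time.

## References

[1] EMELICHEV V., GIRLICH E., KARELKINA O. *Postoptimal analysis of multicriteria combinatorial center location problem.* Buletinul Academiei de Ştiinţe a Republicii Moldova, Matematica, 2009, No. 3, 13–29.

[2] GUREVSKII E. E., EMELICHEV V. A. *On five types of stability of the lexicographic variant of the combinatorial bottleneck problem.* Discrete Math. Appl., 2009, **19**, No. 4, 337–348.

[3] EMELICHEV V. A., KARELKINA O. V., KUZMIN K. G. *Qualitative stability analysis of multicriteria combinatorial minimin problems.* Control and Cybernetics, 2012, **41**, No. 1.

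[4] VAN HOESEL S., WAGELMANS A. *On the complexity of postoptimality analysis of 0/1 programs.* Discrete Appl. Math., 1999, **91**, 251–263.

[5] BILU Y., LINIAL N. *Are stable instances easy?* Combinatorics, Probability and Computing, 2012, **21**, No. 5, 643–660.

[6] AWASTHI P., BLUM A., SHEFFET O. *Center-based clustering under perturbation stability.* Information Processing Letters, 2012, **112**, 49–54.

[7] ANGELIDAKIS H., MAKARYCHEV K., MAKARYCHEV Y. *Algorithms for stable and perturbation-resilient problems.* Proc. STOC, 2017, 438–451.

[8] BALCAN M.-F., HAGHTALAB N., WHITE C. *k-center clustering under perturbation resilience.* arXiv:1505.03924.

[9] CHEKURI C., GUPTA S. *Perturbation resilient clustering for k-center and related problems via LP relaxations.* arXiv:1806.04202.

[10] RAVICHANDRAN S., REYZIN L. *Exact sum-of-radii clustering under any constant stability.* arXiv:2611.03547.

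[11] HOCHBAUM D. S., SHMOYS D. B. *A unified approach to approximation algorithms for bottleneck problems.* Journal of the ACM, 1986, **33**, No. 3, 533–550.

[12] CHAKRABARTY D., NEGAHBANI M. *Generalized center problems with outliers.* arXiv:1805.02217.

[13] CHAKRABARTY D., CONROY J., SARKAR A. *Clustering in varying metrics.* arXiv:2510.07860.

[14] MAKARYCHEV K., MAKARYCHEV Y., VIJAYARAGHAVAN A. *Bilu–Linial stable instances of Max Cut and Minimum Multiway Cut.* Proc. SODA, 2014, 890–906.

[15] VALIANT L. G., VAZIRANI V. V. *NP is as easy as detecting unique solutions.* Theoretical Computer Science, 1986, **47**, 85–93.

[16] SCHRIJVER A. *Combinatorial Optimization: Polyhedra and Efficiency.* Berlin, Springer, 2003.

[17] NAGARAJAN V., SCHIEBER B., SHACHNAI H. *The Euclidean k-supplier problem.* Mathematics of Operations Research, 2020, **45**, No. 1, 1–14.
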